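# Compact Solution Sets under the Nonsingularity Assumption of a Noninterior Continuation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noninterior continuation method of Zhu and Hao for square systems of equalities and inequalities assumes that $f'(x)+\mu I_n$ is invertible for all $x$ and all $\mu>0$. We ask which nonempty compact sets can be solution sets under this assumption. None can if the system contains an inequality, so the question concerns the zero set of $f$. In the plane we answer it completely: a nonempty compact set occurs if and only if its complement is a disjoint union of open rays whose endpoints lie in the set. For a region bounded by a regular $C^1$ Jordan curve, this is Kaplan's condition that the tangent never turns back by more than $\pi$. In every dimension $n\ge2$ we settle the case of spherical caps. A proper cap larger than a hemisphere occurs if and only if $n$ is odd.

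## 1. Introduction

Let $f=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, $I=\{1,\dots,m\}$ and $E=\{m+1,\dots,n\}$. We study the solution set of
$$f_I(x)\le0,\qquad f_E(x)=0.\tag{1}$$
Building on the smoothing methods in [2, 3], Zhu and Hao [1] proposed a noninterior continuation method for (1). Their convergence theorem says that accumulation points are solutions, under the following hypothesis (their Assumption 3).

**Assumption 1.** The map $f$ is $C^1$, and $f'(x)+\mu I_n$ is invertible for all $x\in\mathbb R^n$ and $\mu>0$.

Since $f'(x)$ itself may be singular, solutions need not be isolated. What can the solution set look like? We consider compact sets, because boundedness of the solution set is the customary hypothesis for keeping a regularized path bounded.

For monotone $f$, the zero set is convex. Beyond monotonicity, the general results we know are topological. A compact zero set of a weakly univalent map is connected [4] (see also [5] for $P_0$ problems), and under related approximation hypotheses it is acyclic [6]. In the plane, Assumption 1 makes $f+\mu\,\mathrm{id}$ injective [7]. This fails in high dimension [8]; recent explicit examples are discussed in [9, Section 6]. To our knowledge, the sets that actually occur have not been studied. Topology cannot determine them: we shall see that a semicircle in the plane occurs, while a longer circular arc does not.

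We obtain two main results.

* In the plane, a nonempty compact set is the zero set of a map satisfying Assumption 1 exactly when its complement is a disjoint union of open rays starting on it (Theorem 7). No regularity of the set is assumed.
* For $n\ge2$, a proper spherical cap larger than a hemisphere is such a zero set in $\mathbb R^n$ exactly when $n$ is odd (Theorem 10).

The planar proof passes through conformal mapping. Lewandowski [12] proved that Kaplan's close-to-convex domains [10] coincide with Biernacki's linearly accessible domains [11], whose complements are unions of noncrossing rays. Meromorphic close-to-convex functions were studied in [14, 15]. The link between rays and close-to-convexity is therefore classical. What is new is that these conditions characterize zero sets. The odd-dimensional construction uses the twisting family of lines that underlies the Kerr and Myers–Perry metrics [17, 18].

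Section 2 reduces the question to zero sets. Section 3 treats the plane, Section 4 treats spherical caps, and Section 5 gives examples.

We write $|\cdot|$ for the Euclidean norm, $B(x,\delta)$ for an open ball, $\deg$ for the Brouwer degree, and $\operatorname{Arg}$ for the principal argument. An *open ray with endpoint $p$* is a set $\{p+tv:t>0\}$ with $|v|=1$. For a compact set $K$ we put $\Omega=\mathbb R^n\setminus K$. Finally, $\eta(t)=e^{-1/t}$ for $t>0$, and $\eta(t)=0$ for $t\le0$.

## 2. Reduction of (1) to the Zero Set of $f$

We also use a version of Assumption 1 without derivatives:
$$f\text{ is continuous, and }f+\mu\,\mathrm{id}\text{ is injective for every }\mu>0.\tag{U}$$
The following degree property is standard.

**Lemma 2.** *Let $f$ satisfy Assumption 1 or (U). Let $D$ be bounded and open, and let $y\notin f(\partial D)$. Then $\deg(f,D,y)\ge0$, with strict inequality if $y\in f(D)$.*

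*Proof.* If $y\notin f(D)$, the degree is zero. Otherwise write $y=f(x_0)$ with $x_0\in D$, and put $F_\mu(x)=f(x)-y+\mu(x-x_0)$. For small $\mu>0$ the degree equals $\deg(F_\mu,D,0)$.

Under Assumption 1, $\det(f'(x)+\mu I_n)$ is nonzero for all $\mu>0$ and positive for large $\mu$. It is therefore always positive, and the degree is the number of zeros of $F_\mu$ in $D$, which is at least one. Under (U), $F_\mu/(1+\mu)$ vanishes only at $x_0$ and tends to $x-x_0$ as $\mu\to\infty$, so the degree is one. □

**Proposition 3.** *If Assumption 1 holds and $m\ge1$, then the solution set $S$ of (1) has no bounded connected component.*

*Proof.* A compact component of the closed set $S$ lies in a compact, relatively open subset $S_0$ of $S$. Choose a bounded open set $D\supset S_0$ with $\overline D\cap S=S_0$. Let $x_0$ minimize $f_1$ on $S_0$, and put $y=f(x_0)$. Then $y\notin f(\partial D)$, so by Lemma 2 the set $f(D)$ contains $y-\varepsilon e_1$ for small $\varepsilon>0$. A preimage in $D$ belongs to $S_0$, contradicting the choice of $x_0$. □

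Thus nonempty compact solution sets occur only for $m=0$. The zero set also governs the method when $m\ge1$. The smoothing operator of [1] is
$$\Phi_\mu(x,s)=\bigl(f_E(x)+\mu x_E,\ \ f_I(x)+s+\mu x_I,\ \ (g_\mu(s_i))_{i\in I}\bigr),$$
where $g_\mu(t)=(1+\mu)t-\sqrt{t^2+2\mu^2}$. The iterates $w^k=(x^k,s^k)$ satisfy
$$w^{k+1}=w^k-\theta_k\Phi_{\mu_k}'(w^k)^{-1}\Phi_{\mu_k}(w^k),\qquad|\Phi_{\mu_k}(w^k)|\le\beta\mu_k,\tag{2}$$
with $\theta_k\in(0,1]$, $\mu_k>0$ and a constant $\beta$.

**Proposition 4.** *Let Assumption 1 hold.*

*(i) Every accumulation point $(x^*,s^*)$ of zeros of $\Phi_\mu$, as $\mu\downarrow0$, satisfies $f(x^*)=0$.*

*(ii) The same holds for accumulation points of (2), provided that $\mu_k\to0$ and $\sum\theta_k=\infty$.*

*Proof.* The function $g_\mu$ is concave with positive derivative, and its zero is $\sigma(\mu)=\sqrt{2\mu/(2+\mu)}$. This gives (i).

By concavity, a full Newton step for $g_\mu$ ends at or below $\sigma(\mu)$. Hence
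$$s_i^{k+1}\le(1-\theta_k)s_i^k+\theta_k\sigma(\mu_k),$$
and so $\limsup s_i^k\le0$. By (2), $\Phi_0(x^*,s^*)=0$, which forces $s^*\ge0$. Therefore $s^*=0$ and $f(x^*)=0$. □

We call a nonempty compact set $K\subset\mathbb R^n$ **admissible** if $K=f^{-1}(0)$ for some $f$ satisfying Assumption 1. The next lemma will make our constructions smooth across $K$.

**Lemma 5.** *Let $K$ be compact. Let $V:\Omega\to\mathbb R^n$ and $\tau:\Omega\to(0,\infty)$ be $C^\infty$, with $\tau(x)\to0$ as $\operatorname{dist}(x,K)\to0$. There is a $C^\infty$ function $\chi>0$ on $(0,\infty)$ with $\chi'\ge0$ such that $\chi(\tau)V$, extended by zero, is $C^\infty$ on $\mathbb R^n$ and has zero Jacobian on $K$.*

*Proof.* Each map $V_j=\eta(\tau-1/j)V$ vanishes near $K$, so it extends smoothly. Choose $0<\varepsilon_j\le2^{-j}$ so that the $C^j$ norm of $\varepsilon_jV_j$ on $B(0,j)$ is at most $2^{-j}$. Take $\chi(t)=\sum_j\varepsilon_j\eta(t-1/j)$. □

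## 3. Admissible Sets in the Plane

Identify $\mathbb R^2$ with $\mathbb C$, and put $\Delta=\{|z|>1\}$ and $\hat\Delta=\Delta\cup\{\infty\}$. Let $P_w(\theta)$ be the Poisson kernel of $\hat\Delta$, normalized to have integral one. Recall that a bounded harmonic function is the Poisson integral of its radial limits, which exist almost everywhere.

Suppose that $K$ is compact with more than one point, and that $K$ and $\Omega$ are connected. Let $\psi:\Delta\to\Omega$ be the conformal map with $\psi(z)=cz+O(1)$ at infinity and $c>0$. We write $\arg\psi'$ for the harmonic branch on $\hat\Delta$ that vanishes at $\infty$. We call $\psi$ *close-to-convex* if some harmonic function $u$ on $\hat\Delta$ satisfies
$$1+\partial_\theta u>0,\qquad|\arg\psi'-u|<\pi/2\qquad(z=re^{i\theta}\in\Delta).\tag{3}$$
If $g=ze^{h}$ with $h$ holomorphic and $\operatorname{Im}h=u$, this gives the familiar conditions $\operatorname{Re}(zg'/g)>0$ and $\operatorname{Re}(z\psi'/g)>0$. The following criterion goes back in essence to Kaplan [10].

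**Lemma 6.** *Let $\alpha:\mathbb R\to\mathbb R$ be nondecreasing, and let $a(\theta)=\alpha(\theta)-\theta$ be $2\pi$-periodic. Suppose that $\arg\psi'$ is bounded and that*
$$\limsup_{w\to e^{i\theta}}|\arg\psi'(w)-a(\theta)|\le\pi/2$$
*at every continuity point $\theta$ of $\alpha$. Then $\psi$ is close-to-convex.*

*Proof.* Let $u$ be the Poisson integral of $a$. Then $1+\partial_\theta u$ is the Poisson integral of the nonzero positive measure $d\alpha$, so it is positive. The radial limits of $\arg\psi'-u$ lie in $[-\pi/2,\pi/2]$ almost everywhere, so $|\arg\psi'-u|\le\pi/2$. The inequality is strict unless $\arg\psi'-u$ is constant. In that case, add the constant to $u$. □

**Theorem 7.** *For a nonempty compact set $K\subset\mathbb R^2$, the following are equivalent.*

*(a) $K$ is admissible.*

*(b) $K$ is the zero set of a $C^\infty$ map that satisfies Assumption 1 and whose Jacobian has positive trace and determinant on $\Omega$.*

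*(c) $K$ is the zero set of a map satisfying (U).*

*(d) $\Omega$ is a union of pairwise disjoint open rays with endpoints in $K$.*

*(e) Either $K$ is a point, or $K$ and $\Omega$ are connected and $\psi$ is close-to-convex.*

*Proof.* We prove (b)⇒(a)⇒(c)⇒(e)⇒(b) and (e)⇒(d)⇒(c). All five statements hold for a point, so assume that $K$ has more than one point. The implication (b)⇒(a) is trivial.

**(a)⇒(c).** The theorem of Fernandes, Gutierrez and Rabanal [7] states that a differentiable map $\mathbb R^2\to\mathbb R^2$ is injective if, for some $\varepsilon>0$, its Jacobian never has an eigenvalue in $[0,\varepsilon)$. Apply it to $f+\mu\,\mathrm{id}$ with $\varepsilon=\mu$.

**(c)⇒(e).** For $t\ge0$ the map $\mathrm{id}+tf$ is injective and fixes $K$ pointwise. Hence the ray from $x\in\Omega$ in the direction $f(x)$ misses $K$, that is,
$$\frac{x-p}{f(x)}\notin(-\infty,0]\qquad(x\in\Omega,\ p\in K).\tag{4}$$

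*Step 1: connectedness.* Every point of $\Omega$ is joined to infinity by a ray in $\Omega$, so $\Omega$ is connected. By (4), the winding number of a closed curve $\Gamma\subset\Omega$ about $p\in K$ equals that of $f\circ\Gamma$ about $0$. It is thus independent of $p$. If $K$ were disconnected, some closed polygon in $\Omega$ would have different winding numbers about two points of $K$. So $K$ is connected, and $\psi$ is defined.

*Step 2: a two-point inequality.* For $p\in K$, let $G(z,p)$ be the continuous argument of $(\psi(z)-p)/(cz)$ on $\hat\Delta$ that vanishes at $\infty$. It is jointly continuous in $(z,p)$. By (4),
$$A(z)=G(z,p)-\operatorname{Arg}\frac{\psi(z)-p}{f(\psi(z))}$$
is a continuous argument of $f(\psi(z))/z$ on $\Delta$. It does not depend on $p$, because $K$ is connected. Thus $|G(z,p)-A(z)|<\pi$ for all $p\in K$.

The quotient $(\psi(z)-\psi(\zeta))/(c(z-\zeta))$ is holomorphic and zero-free on $\hat\Delta\times\hat\Delta$, and it equals $1$ when either variable is $\infty$. Let $L(z,\zeta)$ be its continuous argument vanishing there, and put
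$$H(z,\zeta)=\operatorname{Arg}\Bigl(1-\frac1{z\bar\zeta}\Bigr).$$
Both functions are harmonic in each variable. Moreover, $L$ is symmetric, $H$ is antisymmetric, and $L(z,z)=\arg\psi'(z)$.

Fix $z\in\Delta$, and let $|\zeta_j|\to1$ with $\psi(\zeta_j)\to p\in K$. The functions $(\psi(w)-\psi(\zeta_j))/(cw)$ converge to $(\psi(w)-p)/(cw)$ uniformly on $|w|\ge|z|$. Their normalized arguments converge too, so
$$L(z,\zeta_j)+\operatorname{Arg}(1-\zeta_j/z)\to G(z,p).$$
Since $\zeta_j-1/\bar\zeta_j\to0$, we may replace the second term by $H(z,\zeta_j)$. The maximum principle in $\zeta$ now gives
$$|L(z,\zeta)+H(z,\zeta)-A(z)|\le\pi\qquad(z\in\Delta,\ \zeta\in\hat\Delta).\tag{5}$$
Taking $\zeta=\infty$ gives $|A|\le\pi$. Hence $L$ and $\arg\psi'$ are bounded.

*Step 3: a monotone boundary direction.* The function $\vartheta(r,\theta)=\theta+A(re^{i\theta})$ is a continuous argument of $f(\psi(re^{i\theta}))$. Let $\alpha^-(\theta)$ and $\alpha^+(\theta)$ be its lower and upper limits as $r\downarrow1$. We claim that
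$$\alpha^-(\theta_1)\le\alpha^+(\theta_2)\qquad(\theta_1\le\theta_2).\tag{6}$$
Since $\alpha^\pm(\theta+2\pi)=\alpha^\pm(\theta)+2\pi$, we may assume $0<\theta_2-\theta_1<2\pi$.

Suppose that $\alpha^-(\theta_1)>\gamma>\alpha^+(\theta_2)$. Choose $r_2>1$ with $\vartheta(r,\theta_1)>\gamma>\vartheta(r,\theta_2)$ for $1<r\le r_2$. Choose $\lambda$ with $\log|f\circ\psi|>\lambda$ on $|z|=r_2$. Since $f$ vanishes on $K$, there is $r_1\in(1,r_2)$ with $\log|f\circ\psi|<\lambda$ on $|z|=r_1$.

On the rectangle $[r_1,r_2]\times[\theta_1,\theta_2]$, consider
$$F(r,\theta)=\log|f(\psi(re^{i\theta}))|+i\vartheta(r,\theta).$$
The inequalities on the four sides show that $F$ has degree $-1$ at $\lambda+i\gamma$. By excision, the same holds on the part $D$ of the open rectangle where $|\vartheta-\gamma|<1$. The map $(r,\theta)\mapsto\psi(re^{i\theta})$ is injective and orientation preserving on the rectangle, and so is $\exp$ on the strip $|\operatorname{Im}w-\gamma|\le1$. Thus $f$ has degree $-1$ at $e^{\lambda+i\gamma}$ on the image of $D$. This contradicts Lemma 2 and proves (6).

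Put $\alpha(\theta)=\sup_{\theta'<\theta}\alpha^-(\theta')$ and $a(\theta)=\alpha(\theta)-\theta$. Then $\alpha$ is nondecreasing and $a$ is $2\pi$-periodic. By (6), $\alpha^-\le\alpha\le\alpha^+$ at every continuity point of $\alpha$. At such a point, $a(\theta)$ is a cluster value of $A(re^{i\theta})$ as $r\downarrow1$.

*Step 4: improving $\pi$ to $\pi/2$.* Let $u$ be the Poisson integral of $a$, and fix $\zeta\in\Delta$. By (5) and Step 3, the radial limits of the bounded harmonic function $L(\cdot,\zeta)+H(\cdot,\zeta)-u$ lie in $[-\pi,\pi]$ almost everywhere. This gives the first inequality below, and exchanging $z$ and $\zeta$ gives the second:
$$|L(z,\zeta)+H(z,\zeta)-u(z)|\le\pi,\qquad|L(z,\zeta)-H(z,\zeta)-u(\zeta)|\le\pi.$$
Since $\max(|X+Y|,|X-Y|)=|X|+|Y|$ for real $X,Y$, we obtain
$$|L(z,\zeta)-u(z)|\le\pi-|H(z,\zeta)|+|u(z)-u(\zeta)|.\tag{7}$$

Let $d(\theta,\theta')\in[0,\pi]$ be the angular distance. When $d>0$, we have $|H(re^{i\theta},re^{i\theta'})|\to(\pi-d)/2$ as $r\downarrow1$. Represent $L(rw,rw)-u(rw)$ by the Poisson formula in both variables over $|z|=|\zeta|=r$. Using (7) and dominated convergence as $r\downarrow1$, we get
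$$|\arg\psi'(w)-u(w)|\le\frac\pi2+\iint\Bigl(\frac{d(\theta,\theta')}2+|a(\theta)-a(\theta')|\Bigr)P_w(\theta)P_w(\theta')\,d\theta\,d\theta'.$$
If $w\to e^{i\theta_0}$ and $a$ is continuous at $\theta_0$, the integral tends to zero and $u(w)\to a(\theta_0)$. Lemma 6 now gives (e).

**(e)⇒(b).** Take $u$ as in (3). For $x=\psi(z)$ with $z=re^{i\theta}$, define
$$\tau(x)=\log r,\qquad v(x)=e^{i(\theta+u(z))}.$$
Then $\nabla\tau=z\psi'/|z\psi'|^2$, so $v\cdot\nabla\tau>0$ by (3). The level curves of $\tau$ are compact and vary continuously. Hence there is a smooth function $M>0$ on $(0,\infty)$ with
$$M(\tau)\,v\cdot\nabla\tau>|\operatorname{div}v|\quad\text{on }\Omega.$$
Put $\rho_0(t)=\exp\int_1^tM$, and apply Lemma 5 to $V=\rho_0(\tau)v$. We obtain a $C^\infty$ map $f$ with zero set $K$, equal to $\rho(\tau)v$ on $\Omega$, where $\rho=\chi\rho_0$ and $\rho'\ge M\rho$. On $\Omega$,
$$\operatorname{tr}f'=\rho'\,v\cdot\nabla\tau+\rho\operatorname{div}v>0,\qquad\det f'=\frac{\rho\rho'(1+\partial_\theta u)}{|z\psi'|^2}>0.$$
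On $K$ we have $f'=0$. Hence $\det(f'+\mu I_2)>0$ everywhere for $\mu>0$.

**(e)⇒(d).** Following the idea of [13], we attach rays to level curves. Fix $r>1$, and let $\Gamma_r=\psi(\{|z|=r\})$ and $\Omega_r=\psi(\{|z|>r\})$. Put $\omega(\theta)=\theta+u(re^{i\theta})$ and
$$T(t,\theta)=\psi(re^{i\theta})+te^{i\omega(\theta)}\qquad(t>0,\ \theta\in\mathbb R/2\pi\mathbb Z).$$
The Jacobian determinant of $T$ is $q+t\omega'$, where $q=\operatorname{Re}(e^{-i\omega}z\psi')>0$ and $\omega'>0$. So the number of preimages of a point off $\Gamma_r$ is one minus the winding number of $\Gamma_r$ about it. Since $T$ is open, it is a diffeomorphism onto $\Omega_r$.

Let $v_r=e^{i\omega}$ be the resulting unit vector field on $\Omega_r$. Its Jacobian is
$$v_r'=\kappa\,(iv_r)(iv_r)^T,\qquad0<\kappa=\frac{\omega'}{q+t\omega'}<\frac1t\le\frac1{\operatorname{dist}(x,\Gamma_r)}.\tag{8}$$
By the Arzelà–Ascoli theorem, $v_r\to v$ locally uniformly on $\Omega$ along some sequence $r\downarrow1$.

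Fix $x\in\Omega$, $0<\delta<\operatorname{dist}(x,K)$ and $t\ge0$. For $r$ near $1$, the ball $B(x,\delta)$ lies in $\Omega_r$. The map $\mathrm{id}+tv_r$ sends $\Omega_r$ into itself, and by (8) its derivative has an inverse of norm at most one. Lifting segments shows that the image of $B(x,\delta)$ contains $B(x+tv_r(x),\delta)$. In the limit, $\operatorname{dist}(x+tv(x),K)\ge\delta$. So the forward ray from $x$ misses $K$.

The backward ray from $x$ meets $K$, because the backward $v_r$-ray meets $\Gamma_r$ at a bounded distance. Thus the component $R_x$ of $\Omega\cap(x+\mathbb Rv(x))$ containing $x$ is an open ray with endpoint in $K$.

If $x+tv(x)\in R_x$, with $t$ of either sign, then the segment from $x$ to $x+tv_r(x)$ eventually lies in $\Omega_r$, and $v_r$ is constant on it. Hence $v$ is constant on $R_x$. Two such rays that meet therefore coincide, which proves (d).

**(d)⇒(c).** Let $v(x)$ be the direction of the ray through $x\in\Omega$. We first show that $v$ is continuous. Let $x_j=p_j+t_jv(x_j)\to x\in\Omega$, where $p_j\in K$ are the endpoints. Pass to a subsequence with $p_j\to p\in K$, $t_j\to t>0$ and $v(x_j)\to w$. If $w\ne\pm v(x)$, the ray through $x_j$ crosses the ray through $x$ for large $j$. If $w=-v(x)$, then $p=x+tv(x)$ lies on the ray through $x$. Both are impossible, so $w=v(x)$.

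Define
$$\rho(x)=\min_{t\ge0}\operatorname{dist}(x+tv(x),K).$$
This function is continuous, positive, nondecreasing along each ray, and at most $\operatorname{dist}(x,K)$. Put $f=\rho v$ on $\Omega$ and $f=0$ on $K$. Then $f$ is continuous. For $t>0$, the map $\mathrm{id}+tf$ fixes $K$ and maps each ray into itself in a strictly increasing way. It is therefore injective, and (U) holds. □

**Corollary 8.** *Let $K$ be the closed region bounded by a regular $C^1$ Jordan curve. Let $N(s)$, $s\in\mathbb R$, be a continuous determination of the angle of the outer normal along the positively oriented boundary. Then $K$ is admissible if and only if*
$$N(s_2)-N(s_1)\ge-\pi\qquad\text{whenever }s_1<s_2.$$

*Proof.* By Lindelöf's theorem [16, Theorem 3.2], applied after an inversion, $\arg\psi'$ extends continuously to $|z|=1$, and $N(\theta)=\theta+\arg\psi'(e^{i\theta})$ is the normal angle at $\psi(e^{i\theta})$. If (3) holds, then $\theta+\arg\psi'(re^{i\theta})$ is within $\pi/2$ of an increasing function. Letting $r\downarrow1$ gives the inequality. Conversely, apply Lemma 6 with $\alpha(\theta)=\sup_{\theta'\le\theta}N(\theta')-\pi/2$. □

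## 4. Spherical Caps and the Parity of the Dimension

In higher dimensions, Assumption 1 need not imply (U). A local form of (4) nevertheless holds.

**Lemma 9.** *Let $f$ satisfy Assumption 1, and let $K=f^{-1}(0)$ be nonempty, compact and connected. Then $K$ has a neighborhood $U$ such that $x+tf(x)\notin K$ for all $x\in U\setminus K$ and $t\ge0$.*

*Proof.* Otherwise there are $x_j\notin K$, $p_j\in K$ and $\mu_j>0$ with
$$\operatorname{dist}(x_j,K)\to0,\qquad f(x_j)+\mu_j(x_j-p_j)=0.$$
After passing to a subsequence, either $\inf\mu_j>0$ or $\mu_j\to0$.

In the first case $x_j-p_j\to0$. We may assume that $x_j,p_j\to p$ and $(x_j-p_j)/|x_j-p_j|\to e$. Since $f$ is $C^1$ and $f(p_j)=0$, we have $f(x_j)/|x_j-p_j|\to f'(p)e$. Hence $f'(p)e=-\mu e$ for some $\mu>0$, contrary to Assumption 1.

In the second case, take an open ball $V\supset K$ and $\varepsilon>0$ with $|f|\ge3\varepsilon$ on $\partial V$. Let $W$ be the component of $\{x\in V:|f(x)|<\varepsilon\}$ containing $K$. Fix $j$ with $x_j\in W$ and $\mu_j\operatorname{diam}V\le\varepsilon$, and put $F(x)=f(x)+\mu_j(x-p_j)$. Since $|F|\ge2\varepsilon$ on $\partial V$, the restriction
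$$F:V\cap F^{-1}(B(0,2\varepsilon))\to B(0,2\varepsilon)$$
is a proper local diffeomorphism. It is a covering of a ball, so it is injective on each component. The connected set $W$ lies in one component. But $F(x_j)=F(p_j)=0$, a contradiction. □

**Theorem 10.** *Let $n\ge2$ and $-1<b<1$. The cap*
$$C_b=\{x\in\mathbb R^n:|x|=1,\ x_n\le b\}$$
*is admissible if and only if $b\le0$ or $n$ is odd. In those cases $f$ can be chosen $C^\infty$.*

*Proof.* Write $x=(\hat x,x_n)$ and $a=\sqrt{1-b^2}$.

**The case $b\le0$.** Take
$$f(x)=\Bigl(\eta(|\hat x|^2-a^2)\,\hat x,\ \ \operatorname{sgn}(x_n)\,\eta(x_n^2)+\eta(1-|\hat x|^2)\Bigr).$$
This map is $C^\infty$ and its zero set is $C_b$. Its Jacobian is block triangular with symmetric positive semidefinite diagonal blocks, so Assumption 1 holds.

**Necessity of odd $n$ when $b>0$.** Suppose that $C_b=f^{-1}(0)$ with $f$ satisfying Assumption 1, and take $U$ from Lemma 9. Choose $0<\delta<1-a$ so that the closure of
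$$D=\{x:1-\delta<|x|<1,\ x_n<0\}$$
lies in $U$.

Let $x\in\overline D$ with $|x|<1$. The ray from $x$ in the direction $f(x)$ leaves the unit ball at a point $y\notin C_b$, so $y_n>b$ and $|\hat y|<a$. Hence $f_n(x)>0$. If also $x_n=0$, then $|\hat x|>a$, so $(\hat y-\hat x)\cdot\hat x<0$ and $\hat f(x)\cdot\hat x<0$.

Compare $f$ with $f^0(x)=(1-|x|)(-\hat x,1)$ on the three parts of $\partial D$.

* On the outer hemisphere, both maps vanish.
* On the inner hemisphere, both last components exceed some $\varepsilon\in(0,\delta)$.
* On the remaining flat part, both $\hat f\cdot\hat x$ and $\hat f^0\cdot\hat x$ are negative.

So the linear homotopy between $f$ and $f^0$ avoids $\varepsilon e_n$ on $\partial D$. The only preimage of $\varepsilon e_n$ under $f^0$ in $D$ is $-(1-\varepsilon)e_n$, where the Jacobian is $\operatorname{diag}(-\varepsilon I_{n-1},1)$. Hence
$$\deg(f,D,\varepsilon e_n)=(-1)^{n-1}.$$
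By Lemma 2, $n$ is odd.

**Construction for odd $n$.** Identify $\mathbb R^{n-1}$ with $\mathbb C^{(n-1)/2}$. For $r\in\mathbb R$ and a unit vector $v=(\hat v,v_n)$, put
$$\Psi(r,v)=\bigl((r+ia)\hat v,\ b+rv_n\bigr),\qquad\tau=r+(1+b)v_n.$$
For fixed $v$, this parametrizes a line with direction $v$. We show that $\Psi$ maps $\{\tau>0\}$ diffeomorphically onto $\Omega=\mathbb R^n\setminus C_b$.

First,
$$|\Psi(r,v)|^2-1=\bigl(r+(1+b)v_n\bigr)\bigl(r-(1-b)v_n\bigr).$$
The point $\Psi(r,v)$ lies in $C_b$ exactly when this product vanishes and $rv_n\le0$. That is equivalent to $\tau=0$.

Next we solve $\Psi(r,v)=x$. Let $Q$ be the disc $\{x_n=b,\ |\hat x|\le a\}$. A solution with $r\ne0$ is given by
$$v=\Bigl(\frac{\hat x}{r+ia},\frac{x_n-b}r\Bigr),\qquad\frac{|\hat x|^2}{r^2+a^2}+\frac{(x_n-b)^2}{r^2}=1.$$
By monotonicity, the last equation has exactly one root $r^2>0$ if $x\notin Q$, and none if $x\in Q$. Solutions with $r=0$ exist exactly when $x\in Q$. They are $\hat v=\hat x/(ia)$ and $v_n=\pm\sqrt{1-|\hat x|^2/a^2}$. Thus every $x\in\Omega$ has exactly two preimages, and they have opposite values of $(r,v_n)$. Exactly one of them has $\tau>0$.

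Finally, suppose that $(\dot r,\dot v)$, with $v\cdot\dot v=0$, lies in the kernel of $d\Psi$. Then
$$\dot r\hat v+(r+ia)\dot{\hat v}=0,\qquad\dot rv_n+r\dot v_n=0.$$
If $r\ne0$, these equations give
$$0=v\cdot\dot v=-\dot r\Bigl(\frac{r|\hat v|^2}{r^2+a^2}+\frac{v_n^2}r\Bigr),$$
so $\dot r=0$ and $\dot v=0$. If $r=0$ and $\tau>0$, then $v_n\ne0$, and we obtain in turn $\dot r=0$, $\dot{\hat v}=0$ and $\dot v_n=0$.

Hence $(\tau,v)\in(0,\infty)\times S^{n-1}$ are smooth coordinates on $\Omega$. Also $\tau(x)\to0$ as $x$ approaches $C_b$. Otherwise, since $r$ stays bounded, a limit would give a point of $C_b$ a preimage with $\tau>0$.

Lemma 5 now gives a $C^\infty$ map $f$ with zero set $C_b$, equal to $\chi(\tau)v$ on $\Omega$, with $f'=0$ on $C_b$. In our coordinates, $\mathrm{id}+tf$ is
$$(\tau,v)\mapsto(\tau+t\chi(\tau),v).$$
This is a local diffeomorphism for every $t>0$. So $I_n+tf'$ is invertible everywhere, which is Assumption 1. □

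**Remark 11.** For $n\ge3$ we have classified only caps. We do not know whether the complement of every connected admissible set in these dimensions is a disjoint union of rays. Unbounded zero sets are not treated here.

## 5. Examples

**Example 1.** Every compact star-shaped planar set satisfies (d). So does the closure of $\{(t,\sin(1/t)):0<t\le1\}$: use vertical rays over $0\le t\le1$, and a fan of rays at each end. Hence, even for a $C^\infty$ map satisfying Assumption 1, a compact solution set need not be path connected.

**Example 2.** Take a circular arc of angle $\varphi<2\pi$, and let $K$ be its closed $\varepsilon$-neighborhood in the plane, with $\varepsilon$ small. The normal angle decreases by $\varphi$ along the inner side and increases elsewhere. By Corollary 8, $K$ is admissible exactly when $\varphi\le\pi$. By Theorem 10, the same threshold holds for the arc itself. In $\mathbb R^3$, by contrast, a sphere with an arbitrarily small round hole is admissible.

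**Example 3.** Test Examples 1 and 4 of [1] contain inequalities and have bounded solution sets. The first set contains $(0.5,0.6,0)$. The second is nonempty by Brouwer's theorem, applied to its two equations on $[-1,1]^2$ with $x_3=0$. By Proposition 3, neither problem satisfies Assumption 1, however its constraints are ordered or rescaled.
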